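\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
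\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dual}{dual}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\polylog}{polylog}

\title{Dense Convex Optimization with Outlying Curvature\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for minimizing $f(x)=\Phi(Ax)+\frac\mu2\|x\|^2$, where $A$ is a dense $n\times n$ matrix and $\Phi$ is any convex loss with a Lipschitz gradient, accessed only through near-linear time evaluations of its value and gradient. For every fixed $\delta>0$, it reaches relative error $\epsilon$ in time
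\begin{align*}
\tilde O\big(n^2+nk^{3+\delta}\big),
\end{align*}
provided that at each point the Hessian of $f$ has at most $k$ eigenvalues above $O(\mu)$. Here $\tilde O$ hides logarithms of $n$, $1/\epsilon$ and the condition number. The outlying eigenvectors may change arbitrarily from point to point, so a good preconditioner need not exist. This carries the near-linear running time obtained by Derezi\'nski and Yang for linear systems with few large singular values over to general convex losses, for $k\le n^{0.333}$. The same algorithm handles every $\beta$-smooth loss in time $\tilde O(n^{1+o(1)}(n+\sqrt{\beta/\mu}\,\|A\|_*))$, where $\|A\|_*$ is the nuclear norm, improving on accelerated coordinate descent by a factor of up to $n^{1/2-o(1)}$. Neither bound uses fast matrix multiplication.

The algorithm is a recursion that alternates between increasing the regularization and sketching the variables, and passes only dual vectors between its levels. For the analysis, we bound the Gaussian width of the near-optimal dual vectors by the Laplacian of a Moreau envelope. This lets a subsampled Hadamard transform capture all of the moving outliers at once.
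\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{s:intro}

Regression, classification and many inverse problems come down to minimizing a regularized convex function of linear measurements,
\begin{align}\label{eq:problem}
f(\x)=\Phi(\A\x)+\frac\mu2\|\x\|^2 .
\end{align}
With the squared loss this is a linear system. Other choices of $\Phi$ give logistic and robust regression, support vector machines and minimax estimation. For a dense $n\times n$ matrix $\A$ and a general loss, there are two classical ways to reach high accuracy. Accelerated gradient descent takes $\tilde O(n^2\sqrt\kappa)$ time, where $\kappa$ is the condition number of $f$. Cutting plane methods depend only logarithmically on $\kappa$, but take $\tilde O(n^3)$ time \cite{lsw15}.

For linear systems, much more is known when the ill-conditioning is confined to $k$ large singular values. Conjugate gradient then needs $\tilde O(k)$ passes over the matrix \cite{al86}. Derezi\'nski and Yang \cite{dy24} showed that this factor $k$ can be removed: their stochastic solver runs in $\tilde O(n^2+nk^{\omega-1})$ time, where $\omega$ is the matrix multiplication exponent, and so remains near-linear for polynomially many outliers. Subsequent work \cite{dmy25,ds25} brought the running time down to $\tilde O(n^2+k^\omega)$.

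Such spectra are usually attributed to regularization and to noisy low-dimensional data. Neither cause is specific to the squared loss, which raises the following question:
\begin{quote}
Can a dense convex problem with $k$ directions of large curvature be solved in near-linear time, whatever the loss?
\end{quote}

The obvious approach is to call a fast linear solver inside Newton's method. This works when the Hessian is stable, for instance when it stays within a constant factor of one matrix. Otherwise, the known bounds on the number of Newton steps depend on how quickly the Hessian changes. A second approach is to find the $k$ bad directions in advance and treat them separately. However, for a general loss there is no fixed set of bad directions. Take $\A=\I$ and let $\Phi(\x)=\psi(\|\x\|)$ penalize leaving the unit ball, where $\psi'$ vanishes on $[0,1]$, rises to $\mu$ with a large slope $\Lambda$, and is constant afterwards. Every Hessian of $f$ has at most one eigenvalue above $2\mu$. Yet every direction has curvature $\mu$ at the origin and $\mu+\Lambda$ somewhere else, so no linear change of variables improves the condition number.

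Thus an algorithm for general losses cannot rely on a stable Hessian, a fixed outlying subspace, or a preconditioner.

\begin{table}
\centering
\begin{tabular}{r||c|c|c}
Loss & Condition & Our results & Theorem\\
\hline\hline
General & $k$ outliers at each point & $n^2+nk^{3+\delta}$ & Thm \ref{thm:outliers}\\
Smooth & $\nabla\Phi$ is $\beta$-Lipschitz & $n^{1+o(1)}\big(n+\sqrt{\beta/\mu}\,\|\A\|_*\big)$ & Thm \ref{thm:nuclear}\\
Nonsmooth & $\Phi$ is $G$-Lipschitz & $n^{1+o(1)}\big(n+GR\|\A\|_*/\epsilon\big)$ & Thm \ref{thm:lipschitz}
\end{tabular}
\caption{Running times for a dense $n\times n$ matrix, up to logarithmic factors. The first two rows are for high accuracy. In the third, $\epsilon$ is the additive error, $R$ bounds the norm of a minimizer, and the loss is accessed through its proximal map.}\label{tab:summary}
\end{table}

\subsection{Main Results}

We answer the question positively, under a condition that constrains each Hessian separately. In this section, $\Phi$ is convex, it can be evaluated together with its gradient in $\tilde O(n)$ time, and $\tilde O$ hides $\polylog(n\kappa/\epsilon)$ factors. We call $\tilde\x$ an \emph{$\epsilon$-solution} if $f(\tilde\x)-\min f\le\epsilon\,(f(\zero)-\min f)$. All algorithms succeed with probability $0.99$.

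\begin{theorem}[Outlying curvature, simplified Theorem \ref{thm:outliers}]\label{t:main-simple}
Let $\A\in\R^{n\times n}$ and fix constants $C\ge1$ and $\delta>0$. Suppose that $\nabla f$ is Lipschitz and that, for almost every $\x$, at most $k$ eigenvalues of $\nabla^2f(\x)$ exceed $C\mu$. Then we can compute an $\epsilon$-solution of \eqref{eq:problem} in time
\begin{align*}
\tilde O\big(n^2+nk^{3+\delta}\big).
\end{align*}
\end{theorem}

\begin{remark}
The outliers may come from $\A$, from $\Phi$, or from both. The algorithm never sees a Hessian, and $\Phi$ need not be separable, strongly convex or self-concordant. Theorem \ref{thm:outliers} also covers rectangular matrices and tails that are bounded only on average.
\end{remark}

For $k\le n^{0.333}$ the running time is $\tilde O(n^2)$, the cost of polylogarithmically many gradients of $f$. By contrast, a method that accesses $f$ only through gradients needs $\Omega(k)$ of them even on quadratics \cite{dem26}. Our results are collected in Table \ref{tab:summary}.

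\paragraph{Smooth losses.}
The spectrum of a data matrix often decays gradually, with no clear split into outliers and a flat tail. Our recursion can treat a different number of singular values as outliers at each level. This gives a bound in terms of the nuclear norm $\|\A\|_*=\sum_i\sigma_i(\A)$.

\begin{theorem}[Smooth losses, simplified Theorem \ref{thm:nuclear}]\label{t:nuclear-simple}
If $\nabla\Phi$ is $\beta$-Lipschitz, then for every $\A\in\R^{n\times n}$ we can compute an $\epsilon$-solution of \eqref{eq:problem} in time
\begin{align*}
\tilde O\Big(n^{1+o(1)}\big(n+\sqrt{\beta/\mu}\,\|\A\|_*\big)\Big).
\end{align*}
\end{theorem}

The bound for accelerated coordinate descent \cite{aqry16,ns17} has the sum of the column norms of $\A$ in place of $\|\A\|_*$. The bound for accelerated variance reduction \cite{all17}, which needs a separable loss, has $\sqrt n\|\A\|_F$. Both quantities are at least $\|\A\|_*$ and can be $\sqrt n$ times larger. For example, take logistic regression with $\mu=1$, singular values $\sigma_i=n/i$, and columns of equal norm. These methods are guaranteed to finish in $\tilde O(n^{2.5})$ time, whereas Theorem \ref{t:nuclear-simple} gives $\tilde O(n^{2+o(1)})$.

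\paragraph{Nonsmooth losses.}
By smoothing, both theorems extend to Lipschitz losses with a cheap proximal map, such as the hinge and $\ell_1$ losses (Theorem \ref{thm:lipschitz}). The dependence on the accuracy is then polynomial, but the top $k$ singular values of $\A$ still enter only through logarithms.

\paragraph{Scope of our methods.}
Theorem \ref{t:main-simple} comes from a near-linear time reduction to about $\sqrt{n/k}$ problems in $\tilde O(k)$ variables, which we solve by cutting planes. A faster solver for a particular loss can be substituted. For the squared loss this recovers the running time of \cite{dy24} up to factors of $\log\kappa$ (Remark \ref{rem:ls}), although it does not match the bound of \cite{ds25} for that loss. We do not claim that the term $nk^{3+\delta}$ is optimal. One cutting plane solve in $k$ variables costs $\tilde O(nk^2)$, and we leave open whether $\tilde O(n^2+nk^2)$ is attainable. We count exact arithmetic operations throughout.

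\subsection{Our Techniques}

Sketching-based linear solvers rest on a spectral fact: once a matrix is regularized, a random sketch of size close to its effective dimension approximates it in every direction. For a general loss we face a continuum of Hessians, and the ones we visit depend on the sketch. In the penalty example above, every sketch to fewer than $n$ dimensions misses the outlier of some Hessian entirely. We therefore have to solve three problems:
\begin{enumerate}
\item Finding a low-complexity object that accounts for all of the outliers;
\item Turning a constant-distortion sketch of this object into a convergent step;
\item Paying for a fresh sketch in every step.
\end{enumerate}

\textbf{1. Width bound.} We consider the set of near-optimal solutions of the dual problem. It can have full dimension, but we show that its squared Gaussian width, relative to its squared radius, is bounded by the largest effective dimension of a single Hessian. The reason is that the Moreau envelope of the objective controls the support function of this set, while the Laplacian of the envelope at each point is exactly an effective dimension. A Laplacian does not depend on eigenvectors, so averaging over a Gaussian perturbation gives a bound that is unaffected by how the outliers move.

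\textbf{2. Sketching step.} In the dual problem, the regularizer becomes an explicit quadratic term. We sketch only this term, centered at the current dual vector, and leave the conjugate of the loss untouched. The sketch needs to be accurate only on the set from the first step, because convexity rules out everything else. The resulting problem is the dual of another problem of the form \eqref{eq:problem}, with fewer variables and a translate of the same loss. Solving it to constant accuracy halves the dual error.

\textbf{3. Recursion.} Increasing the regularization by a factor $\gamma$ lets us use $\gamma$ times fewer variables. An accelerated proximal point method undoes the increase with about $\sqrt\gamma$ steps. We show that this method can both receive and return dual vectors with a relative error guarantee, so the two reductions can be nested. Each sketch is applied to the already compressed matrix of its parent. The cost per level then decreases geometrically, although every call draws a new sketch.

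\subsection{Background and Related Work}\label{s:related}

\textbf{Linear systems with low-rank structure.}
The solver of \cite{dy24} is a block coordinate method analyzed through determinantal point processes. Its dependence on the tail of the spectrum was improved in \cite{dlnr25}. Multi-level sketched preconditioners were developed by Derezi\'nski, Musco and Yang \cite{dmy25} and by Derezi\'nski and Sidford \cite{ds25}. The latter is the closest work to ours. We take from it the plan of a chain of problems with growing regularization and shrinking dimension, in which costs fall faster than the number of calls grows. For the squared loss it gives stronger bounds than Theorems \ref{t:main-simple} and \ref{t:nuclear-simple}. Its chain is fixed in advance and is analyzed through spectral approximations of one matrix.

\textbf{Sketching convex problems.}
Recovering a solution from the dual of a randomly projected problem, and iterating, is the dual random projection method of Zhang et al.\ \cite{zmj13}. It is closely related to the iterative Hessian sketch of Pilanci and Wainwright \cite{pw16}, as explained in \cite{wlm17}. Our sketching step is an update of this kind. Existing analyses control the sketch size through the rank or spectrum of the data matrix \cite{zmj13,lpp19}, or through the Gaussian width of a constraint cone \cite{pw15,pw16}. Our contribution to this step is a width bound from pointwise Hessian spectra, in a form that the sketched problem inherits. Its proof uses Gaussian integration by parts as in Stein's risk estimate \cite{ste81}, and is akin to the relation between width and statistical dimension for cones \cite{almt14}. The embedding theorem we apply is due to Oymak, Recht and Soltanolkotabi \cite{ors18}.

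\textbf{First-order methods.}
Accelerated coordinate and variance-reduced methods replace the largest Hessian eigenvalue by trace-like quantities \cite{ls13,aqry16,ns17,all17}, which still grow polynomially with the outliers. Accelerated proximal point reductions go back to G\"uler \cite{gul92}; see also \cite{lmh15,fgks15}. Doikov, Stich and Jaggi \cite{dsj24} precondition gradient steps with the top eigenvectors of the current Hessian, assuming that the Hessian is Lipschitz. Zhang and Sra \cite{zs25} prove linear convergence for objectives with $k$ unknown smooth pieces, with a number of gradient evaluations that grows polynomially in $k$.

\textbf{Fast matrix multiplication.}
For separable losses with suitable barriers, interior point methods run in roughly the time of one matrix multiplication \cite{lsz19}. When all outliers come from $\A$, one can also compute its top singular subspace explicitly, as was done for ridge regression in \cite{gos16}, and then use cutting planes in that subspace. This requires multiplying $n\times n$ by $n\times k$ matrices, which takes $n^{2+o(1)}$ time for $k\le n^{0.321}$ \cite{vxxz24}, and for $k\le n^{0.465}$ according to a recent preprint \cite{ope26}. In that special case, the advantage of Theorem \ref{t:main-simple} is that it avoids fast matrix multiplication. The explicit approach does not apply to moving outliers, and it does not give Theorem \ref{t:nuclear-simple}.

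\section{Preliminaries}\label{s:prelim}

\paragraph{Problem Setup and Notation.}
Let $\A\in\R^{m\times n}$, let $\Phi:\R^m\to\R$ be convex and differentiable, and put $h(\x)=\Phi(\A\x)$, so that $f=h+\frac\mu2\|\cdot\|^2$ with $\mu>0$. We assume that $\nabla h$ is $\Lambda$-Lipschitz for a known $\Lambda$, and write $\kappa=1+\Lambda/\mu$. In particular, $\nabla^2h$ exists almost everywhere. The minimizer of $f$ is $\x^*$, and $h^*$ is the convex conjugate of $h$. An \emph{evaluation} returns $\Phi$ and $\nabla\Phi$ at one point. After appending zero columns to $\A$, we may assume that $n\ge2$ is a power of two. We write $\A_k$ for a best rank-$k$ approximation of $\A$. For a bounded set $\cT\subset\R^s$, its radius and Gaussian width are
\begin{align*}
\rad(\cT)=\sup_{\bv\in\cT}\|\bv\|,\qquad
w(\cT)=\E\sup_{\bv\in\cT}\langle\bxi,\bv\rangle,\quad \bxi\sim\mathcal N(\zero,\I).
\end{align*}
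The width does not change when $\cT$ is translated.

\paragraph{Tail bounds.}
The following condition is the only structure that we use.

\begin{definition}[Tail bound]\label{def:tail}
For an integer $k\ge1$ and $\tau\ge0$, we say that $h$ has \emph{tail bound} $(k,\tau)$ if there is a positive semidefinite matrix $\M$ with $\tr\M\le\tau$ such that, for almost every $\x$, the matrix $\nabla^2h(\x)-\M$ has at most $k$ positive eigenvalues.
\end{definition}

Our algorithm does not need to know $\M$. Tail bounds add when functions are added, and the main examples are as follows.
\begin{enumerate}
\item[(a)] If almost every Hessian of $h$ has at most $k$ eigenvalues above $L$, then $\M=L\I$ gives the tail bound $(k,nL)$.
\item[(b)] If $\nabla\Phi$ is $\beta$-Lipschitz, then $\nabla^2h\preceq\beta\A^\top\A$. So $\M=\beta(\A-\A_k)^\top(\A-\A_k)$ gives the tail bound $(k,\beta\|\A-\A_k\|_F^2)$ for every $k$.
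\item[(c)] Let $\Phi=\eta\log\sum_{i=1}^r\exp(\Phi_i/\eta)$ be the soft maximum of $r$ convex, Lipschitz, twice differentiable losses with $\nabla^2\Phi_i\preceq\beta\I$. Its Hessian is a convex combination of theirs plus a matrix of rank at most $r$. Hence $h$ has tail bound $(k+r,\beta\|\A-\A_k\|_F^2)$, and the temperature $\eta$ affects only $\Lambda$.
\end{enumerate}

\paragraph{Subproblems and duality.}
A \emph{subproblem} is a triple $\cP=(\x,\W,\lambda)$ with $\x\in\R^n$, $\W\in\R^{n\times s}$ and $\lambda>0$. Its value and its dual objective are
\begin{align*}
\val(\cP)=\min_{\z\in\R^s}\Big\{h(\x+\W\z)+\frac\lambda2\|\z\|^2\Big\},\qquad
\dual_\cP(\g)=\langle\g,\x\rangle-h^*(\g)-\frac1{2\lambda}\|\W^\top\g\|^2 .
\end{align*}
Let $\z_\cP$ be the minimizer, $\y_\cP=\x+\W\z_\cP$ and $\g_\cP=\nabla h(\y_\cP)$. Optimality says that $\z_\cP=-\W^\top\g_\cP/\lambda$. We measure progress by $\gap_\cP(\g)=\val(\cP)-\dual_\cP(\g)$, which is a convex, lower semicontinuous function of $\g$. Substituting $\x=\y_\cP+\W\W^\top\g_\cP/\lambda$ gives
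\begin{align*}
\gap_\cP(\g)=\big[h(\y_\cP)+h^*(\g)-\langle\g,\y_\cP\rangle\big]+\frac1{2\lambda}\|\W^\top(\g-\g_\cP)\|^2 .
\end{align*}
By the Fenchel--Young inequality, the bracket is nonnegative and vanishes exactly at $\g=\g_\cP$. Thus $\g_\cP$ is the only zero of $\gap_\cP$, and
\begin{align}\label{eq:gap}
\val(\cP)=\max_\g\dual_\cP(\g),\qquad
\|\W^\top(\g-\g_\cP)\|^2\le2\lambda\gap_\cP(\g).
\end{align}
We also use the standard fact that the Moreau envelope $\bu\mapsto\val(\x+\W\bu,\W,\lambda)$ is convex and has a $\lambda$-Lipschitz gradient, equal to $\W^\top\g_{(\x+\W\bu,\W,\lambda)}$.

\paragraph{Randomized Hadamard transform.}
Let $s$ be a power of two, let $\bH$ be the $s\times s$ Hadamard matrix with entries $\pm1$, and let $\D$ be diagonal with independent random signs. For $s'<s$, an $s\times s'$ \emph{sketch} $\bS$ consists of $s'$ columns of $\D\bH/\sqrt{s'}$, chosen uniformly with replacement. For $s'=s$, the sketch is $\bS=\I$. Given $\B\in\R^{m\times s}$, the product $\B\bS$ takes $O(ms\log s)$ time.

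\begin{lemma}[Theorem 3.3 in \cite{ors18}]\label{lem:ors}
There is an absolute constant $C$ with the following property. Let $\cT\subset\R^s$ be bounded, $\eta\in(0,1)$ and $\ell>0$. If
\begin{align*}
s'\ge C\eta^{-2}(1+\ell)^2(\log s)^4\max\{1,w(\cT)^2/\rad(\cT)^2\},
\end{align*}
then with probability at least $1-2e^{-\ell}$ we have $\big|\|\bS^\top\bv\|^2-\|\bv\|^2\big|\le\eta\rad(\cT)^2$ for all $\bv\in\cT$.
\end{lemma}

\begin{lemma}[Concentration for random signs, see \cite{tro11}]\label{lem:signs}
Let $F$ be convex and $L$-Lipschitz, and let $\mathbf d$ be a vector of independent random signs. Then $\Pr\{F(\mathbf d)>\E F(\mathbf d)+Lt\}\le e^{-t^2/8}$ for all $t\ge0$.
\end{lemma}

\paragraph{Accelerated gradient descent.}
We need a version of Nesterov's method that tolerates errors in the gradient.

\begin{lemma}[Proposition 4 in \cite{slb11}]\label{lem:agd}
Let $E$ be $\nu$-strongly convex with a $Q\nu$-Lipschitz gradient. Starting from $\bv_0=\bu_0$, let
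\begin{align}\label{eq:agd}
\bu_t=\bv_{t-1}-\frac{\nabla E(\bv_{t-1})+\e_t}{Q\nu},\qquad
\bv_t=\bu_t+\frac{\sqrt Q-1}{\sqrt Q+1}(\bu_t-\bu_{t-1}),
\end{align}
where the vectors $\e_t$ are arbitrary. Then, with $\theta=(1-1/\sqrt Q)^{1/2}$,
\begin{align*}
\sqrt{E(\bu_t)-\min E}\le\theta^t\sqrt{2(E(\bu_0)-\min E)}+\sqrt{2/\nu}\,\sum_{i=1}^t\theta^{t-i}\|\e_i\| .
\end{align*}
\end{lemma}

\paragraph{Cutting planes.}
The smallest subproblems are solved with the method of Lee, Sidford and Wong. The success probability below is obtained by repeating it and keeping the best point.

\begin{lemma}[Cutting plane method, \cite{lsw15}]\label{lem:cp}
Let $\psi:\R^s\to\R$ be convex and differentiable, with a minimizer in a given cube $\Omega$. For $\alpha\in(0,1/2)$ and $\ell\ge1$, with probability at least $1-e^{-\ell}$ we can find $\z$ such that $\psi(\z)-\min\psi\le\alpha(\max_\Omega\psi-\min\psi)$, using $O(\ell s\log(s/\alpha))$ values and gradients of $\psi$ and $\ell s^3\polylog(s/\alpha)$ further operations.
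\end{lemma}

\section{Main Algorithm}\label{s:algorithm}

The algorithm stores a subproblem $(\x,\W,\lambda)$ through $\bc=\A\x$ and $\B=\A\W$, and a dual vector $\g$ through $\p\in\R^m$ with $\g=\A^\top\p$. Then $h(\x+\W\z)=\Phi(\bc+\B\z)$ and $\W^\top\g=\B^\top\p$. So the recursion works with $\B$ alone, and $\x$, $\W$ and $\g$ appear only in the analysis.

\subsection{Recursive Dual Solver}

A \emph{schedule} consists of numbers $\mu=\lambda_0,\lambda_1,\ldots,\lambda_J$ with $\lambda_j\ge2\lambda_{j-1}$, together with tail bounds $(k_j,\tau_j)$ of $h$ for $j=1,\ldots,J$. It determines the iteration counts
\begin{align*}
Q_j=2\Big(\frac{\lambda_j}{\lambda_{j-1}}-1\Big),\qquad
T_j=\big\lceil4\sqrt{Q_j}\ln(10Q_j)\big\rceil+1,\qquad
U_j=\big\lceil6\log_2(10Q_j)\big\rceil,
\end{align*}
and $t_{\max}=\lceil\log_8(\kappa^2/\epsilon)\rceil$. Each outer iteration makes $R_j=\prod_{i=1}^jT_iU_i$ calls at level $j$. For an absolute constant $C_1$,
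\begin{align}\label{eq:calls}
R_j\le\sqrt{\lambda_j/\mu}\cdot\prod_{i=1}^jC_1\log^2(2\lambda_i/\lambda_{i-1}).
\end{align}
Let $C_0$ be a sufficiently large absolute constant and $\ell=\lceil C_0\ln(nR_Jt_{\max})\rceil$. Note that $\ell\ge\max\{J,\ln n\}$, since $R_J\ge2^J$. The number of variables at level $j$ is given by $s_0=n$ and
\begin{align}\label{eq:sizes}
s_j=\min\big\{s_{j-1},\ \text{the least power of two that is at least }C_0\ell^6(k_j+3\tau_j/\lambda_j)\big\}.
\end{align}

\begin{algorithm}[!ht]
\caption{Recursive dual solver for dense convex problems.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $\A\in\R^{m\times n}$, loss $\Phi$, schedule, accuracy $\epsilon\in(0,1)$;
\State $\p\gets\nabla\Phi(\zero)$;
\State Repeat $t_{\max}$ times: $\p\gets\textsc{Refine}(0,\zero,\A,\p)$;
\State \Return $\tilde\x=-\A^\top\p/\mu$;
\Statex
\Procedure{Refine}{$j,\bc,\B,\p$} \Comment{Reduces the gap by a factor of $8$.}
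\If{$j=J$} \Return the output of Lemma \ref{lem:base}; \EndIf
\State $\nu\gets(1/\lambda_j-1/\lambda_{j+1})^{-1}$, \ $Q\gets Q_{j+1}$, \ $\bu_0\gets-\B^\top\p/\nu$, \ $\bv_0\gets\bu_0$;
\For{$t=1,\ldots,T_{j+1}$}
\State $\q\gets\p$;
\For{$i=1,\ldots,U_{j+1}$} \Comment{Each pass halves the inner gap.}
\State Draw a new $s_j\times s_{j+1}$ sketch $\bS$ and set $\B'\gets\B\bS$; \Comment{Time $O(ms_j\log s_j)$.}
\State $\bc'\gets\bc+\B\bv_{t-1}+(\B'\B'^\top\q-\B\B^\top\q)/\lambda_{j+1}$; \Comment{Time $O(ms_j)$.}
\State $\q\gets\textsc{Refine}(j+1,\bc',\B',\q)$;
\EndFor
\State $\bu_t\gets\bv_{t-1}-(\B^\top\q+\nu\bv_{t-1})/(Q\nu)$; \Comment{Time $O(ms_j)$.}
\State $\bv_t\gets\bu_t+\frac{\sqrt Q-1}{\sqrt Q+1}(\bu_t-\bu_{t-1})$;
\EndFor
\State \Return $\q$;
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recursive dual solver]\label{thm:main}
For any schedule, Algorithm \ref{alg:main} returns an $\epsilon$-solution with probability at least $0.99$. Up to factors polynomial in $\ell$ and $\log(\kappa/\epsilon)$, it uses $R_Js_J$ evaluations, and its remaining running time is
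\begin{align*}
\sum_{j=1}^JR_j\,ms_{j-1}+R_J\big(ms_J^2+s_J^3\big).
\end{align*}
\end{theorem}

\subsection{Solver for Outlying Curvature}

A geometric schedule with a single tail bound gives our main result. From here on, $\tilde O$ hides $\polylog(mn\kappa/\epsilon)$ factors. Every Hessian of $h$ has rank at most $\min\{m,n\}$ and norm at most $\Lambda$, so the restrictions on $k$ and $\tau$ below lose no generality.

\begin{theorem}[Outlying curvature]\label{thm:outliers}
Fix $\delta\in(0,1/2)$. Suppose that $h$ has a given tail bound $(k,\tau)$ with $k\le\min\{m,n\}$ and $\tau\le n\Lambda$, and let $\bar\kappa=\max\{1,\tau/(n\mu)\}$. Then there is a schedule for which Algorithm \ref{alg:main} returns an $\epsilon$-solution with probability at least $0.99$, using $\tilde O(\sqrt{\bar\kappa}\,k(n/k)^{1/2+\delta})$ evaluations and additional time
\begin{align*}
\tilde O\Big(\sqrt{\bar\kappa}\,\big(mn+mk^2(n/k)^{1/2+\delta}\big)\Big).
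\end{align*}
\end{theorem}

\begin{remark}\label{rem:simple}
The weighted AM--GM inequality gives $k^2(n/k)^{1/2+\delta}\le n+k^{(3-2\delta)/(1-2\delta)}$. Together with example (a), this proves Theorem \ref{t:main-simple} after renaming $\delta$. If $k$ is unknown, we can double a guess for it. Indeed, the test $\|\nabla f(\tilde\x)\|^2\le(\epsilon/\kappa)\|\nabla f(\zero)\|^2$ accepts only $\epsilon$-solutions, and it accepts every $(\epsilon/\kappa^2)$-solution.
\end{remark}

\begin{remark}\label{rem:ls}
An explicit regularizer is not needed if $h$ itself is $\mu$-strongly convex. In that case a proximal step with parameter $\mu$ halves the distance to the minimizer, and it is an instance of \eqref{eq:problem} with a translated loss and the same tail bounds. So $\tilde O(1)$ runs suffice.

For $\Phi(\y)=\frac12\|\y-\bb\|^2$, the subproblems at level $J$ are least squares problems in $\tilde O(k)$ variables, which can be solved in $\tilde O(mk+k^\omega)$ time \cite{rt08,woo14}. Using this in place of cutting planes gives the total time $\tilde O(\sqrt{\bar\kappa}(mn+(n/k)^{1/2+\delta}k^\omega))$. For $m=n$ and $\bar\kappa=O(1)$, this is at most $\tilde O(n^2+nk^{\omega-1})$.
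\end{remark}

\section{Overview of the Analysis}\label{s:overview}

We now state the lemmas behind the three steps and deduce Theorems \ref{thm:main} and \ref{thm:outliers} from them. The lemmas are proved in Sections \ref{s:width}--\ref{s:prox}. The number $\Delta>0$ always denotes an upper bound on a gap, which the algorithm does not need to know.

\subsection{Width of the Near-Optimal Dual Vectors}

Suppose that $h$ has tail bound $(k,\tau)$, witnessed by $\M$. Define the \emph{effective dimension} of a subproblem $\cP=(\x,\W,\lambda)$ as
\begin{align*}
d(\cP)=k+\tr(\W^\top\M\W)/\lambda .
\end{align*}
The next lemma says that the near-optimal dual vectors have no more width than a ball of this dimension, up to a constant.

\begin{lemma}[Width]\label{lem:width}
The set $\cK=\{\lambda^{-1/2}\W^\top(\g-\g_\cP):\gap_\cP(\g)\le\Delta\}$ satisfies
\begin{align*}
\rad(\cK)\le\sqrt{2\Delta}\qquad\text{and}\qquad w(\cK)\le\sqrt{2\Delta\,d(\cP)} .
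\end{align*}
\end{lemma}

\subsection{Replacing a Subproblem with Its Sketch}

Given $\cP=(\x,\W,\lambda)$, a dual vector $\g_0$ and an $s\times s'$ sketch $\bS$, the \emph{sketched subproblem} is
\begin{align}\label{eq:sketched}
\cP'=(\x',\W\bS,\lambda),\qquad \x'=\x+\frac1\lambda\W(\bS\bS^\top-\I)\W^\top\g_0 .
\end{align}
The shift of $\x$ makes the error introduced by the sketch vanish to second order at $\g_0$. In the next two lemmas, $\ell\ge\max\{1,\ln s\}$.

\begin{lemma}[Sketching step]\label{lem:sketch}
Suppose that $\gap_\cP(\g_0)\le\Delta$, and that $s'\ge C_0\ell^6d(\cP)$ or $s'=s$. With probability at least $1-2e^{-\ell}$, both of the following hold:
\begin{enumerate}
\item[(i)] $\gap_{\cP'}(\g_0)\le2\Delta$;
\item[(ii)] every $\g$ with $\gap_{\cP'}(\g)\le\Delta/4$ satisfies $\gap_\cP(\g)\le\Delta/2$.
\end{enumerate}
\end{lemma}

To recurse, we also need the trace in the effective dimension to survive sketching.

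\begin{lemma}[Trace]\label{lem:trace}
Let $\bN\in\R^{s\times s}$ be positive semidefinite, and suppose that $s'\ge C_0\ell^6$ or $s'=s$. With probability at least $1-2e^{-\ell}$, we have $\tr(\bS^\top\bN\bS)\le(1+1/\ell)\tr\bN$.
\end{lemma}

\subsection{Approximate Proximal Steps}

The next lemma reduces a subproblem to more strongly regularized ones. For $\cP=(\x,\W,\lambda)$ and $\lambda'\ge2\lambda$, put
\begin{align*}
\cP_\bv=(\x+\W\bv,\W,\lambda'),\qquad
\nu=\Big(\frac1\lambda-\frac1{\lambda'}\Big)^{-1},\qquad
Q=\frac{2\lambda'}\nu=2\Big(\frac{\lambda'}\lambda-1\Big).
\end{align*}

\begin{lemma}[Acceleration]\label{lem:accel}
Suppose that $\gap_\cP(\g_0)\le\Delta$. Starting from $\bu_0=-\W^\top\g_0/\nu$, run the iteration \eqref{eq:agd} with $\W^\top\g_t+\nu\bv_{t-1}$ in place of $\nabla E(\bv_{t-1})+\e_t$. Let $t\ge0$, and suppose that
\begin{align}\label{eq:accuracy}
\gap_{\cP_{\bv_{i-1}}}(\g_i)\le\Delta/(10Q)^4\qquad\text{for }i=1,\ldots,t.
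\end{align}
Then:
\begin{enumerate}
\item[(i)] $\gap_{\cP_{\bv_t}}(\g_0)\le(10Q)^2\Delta$;
\item[(ii)] if $t\ge4\sqrt Q\ln(10Q)+1$, then $\gap_\cP(\g_t)\le\Delta/8$.
\end{enumerate}
\end{lemma}

At the last level we solve the subproblem directly.

\begin{lemma}[Base case]\label{lem:base}
Let $\cP=(\x,\W,\lambda)$ have $s$ variables. Suppose that we are given $\bc=\A\x$, $\B=\A\W$, a number $K\ge1+\Lambda\|\W\|^2/\lambda$, and $\p$ with $\gap_\cP(\A^\top\p)\le\Delta$. With probability at least $1-e^{-\ell}$ we can compute $\q$ with $\gap_\cP(\A^\top\q)\le\Delta/8$. Up to a factor $\ell\polylog(2sK)$, this takes $s$ evaluations and $ms^2+s^3$ additional time.
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:outliers}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\M_1,\ldots,\M_J$ witness the tail bounds in the schedule. A call $\textsc{Refine}(j,\bc,\B,\p)$ represents a subproblem $\cP=(\x,\W,\lambda_j)$, where $\W$ is a product of $j$ sketches. Indeed, the top-level calls represent $(\zero,\I,\mu)$, and $(\bc',\B')$ represents the sketch \eqref{eq:sketched} of $\cP_{\bv_{t-1}}=(\x+\W\bv_{t-1},\W,\lambda_{j+1})$ at the dual vector $\A^\top\q$.

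Say that a call at level $j$ is \emph{$\Delta$-valid} if
\begin{align*}
\gap_\cP(\A^\top\p)\le\Delta
\qquad\text{and}\qquad
\tr(\W^\top\M_i\W)\le(1+1/\ell)^j\tau_i\quad\text{for }i=1,\ldots,J.
\end{align*}
We show by downward induction on $j$ that a $\Delta$-valid call returns a vector with gap at most $\Delta/8$, except with probability $\pi_j$, where
\begin{align*}
\pi_J=e^{-\ell},\qquad \pi_j=T_{j+1}U_{j+1}\big(\pi_{j+1}+2(J+1)e^{-\ell}\big).
\end{align*}
For $j=J$ this is Lemma \ref{lem:base}. Each sketch satisfies $\|\bS\|^2\le\|\bS\|_F^2\le n$, so we can take $K=1+n^J\Lambda/\mu$.

Let $j<J$, and consider one pass of the inner loop, conditioned on everything that precedes it. Suppose that $\A^\top\q$ has gap at most $\Delta'$ in $\cP_{\bv_{t-1}}$. Since $j\le\ell$, the effective dimension of this subproblem with respect to $\M_{j+1}$ is at most $k_{j+1}+3\tau_{j+1}/\lambda_{j+1}$. By \eqref{eq:sizes}, we can apply Lemma \ref{lem:sketch}, and also Lemma \ref{lem:trace} to each of the $J$ matrices $\W^\top\M_i\W$. If their conclusions hold, then the recursive call is $2\Delta'$-valid. If that call succeeds, its output has gap at most $\Delta'/4$ in the sketched subproblem, and hence at most $\Delta'/2$ in $\cP_{\bv_{t-1}}$. Thus the pass halves the bound on the gap, except with probability $\pi_{j+1}+2(J+1)e^{-\ell}$.

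Suppose that no pass fails, and apply Lemma \ref{lem:accel} with $\g_0=\A^\top\p$, where $\g_t$ is the value of $\A^\top\q$ at the end of iteration $t$. If \eqref{eq:accuracy} holds for the first $t-1$ iterations, then by part (i) the inner loop of iteration $t$ starts with gap at most $(10Q)^2\Delta$. Its $U_{j+1}$ passes reduce this bound by a factor of at least $(10Q)^6$, so \eqref{eq:accuracy} holds for iteration $t$ as well. Part (ii) shows that the output has gap at most $\Delta/8$. A union bound over the first failing pass completes the induction.

Unrolling the recurrence gives $\pi_0\le R_J(1+2J(J+1))e^{-\ell}\le0.01/t_{\max}$. For the top-level subproblem, the initial vector $\A^\top\p=\nabla h(\zero)$ has dual value $f(\zero)-\|\nabla f(\zero)\|^2/(2\mu)$. Its gap is therefore at most $\|\nabla f(\zero)\|^2/(2\mu)\le\kappa(f(\zero)-\min f)$. We may assume that this is positive, since otherwise $\nabla f(\zero)=\zero$ and we can return $\zero$. With probability $0.99$, the final gap is at most $(\epsilon/\kappa)(f(\zero)-\min f)$. By smoothness and \eqref{eq:gap},
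\begin{align*}
f(\tilde\x)-\min f\le\frac{\kappa\mu}2\|\tilde\x-\x^*\|^2\le\kappa\gap_{(\zero,\I,\mu)}(\A^\top\p)\le\epsilon\,(f(\zero)-\min f).
\end{align*}

Finally, each outer iteration makes $R_j$ calls at level $j$, and preparing one of them takes $O(ms_{j-1}\log n)$ time. Adding the cost of the $R_J$ base cases gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outliers}]
Choose a constant $\gamma\ge2$ such that $C_1\log^2(2\gamma)\le\gamma^\delta$. Let $J=\max\{1,\lceil\log_\gamma(n/k)\rceil\}$, and for $j=1,\ldots,J$ set
\begin{align*}
\lambda_j=\mu\bar\kappa\gamma^j,\qquad (k_j,\tau_j)=(k,\tau).
\end{align*}
By \eqref{eq:calls}, $R_j=\tilde O(\sqrt{\bar\kappa}\,\gamma^{(1/2+\delta)j})$, and so $\ell=\tilde O(1)$. We have $\tau/\lambda_j\le n/\gamma^j$ and $\gamma^{J-1}\le n/k\le\gamma^J$. Hence \eqref{eq:sizes} gives $s_{j-1}=\tilde O(n/\gamma^{j-1})$ for $j\le J$, and $s_J=\tilde O(k)$. It follows that
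\begin{align*}
\sum_{j=1}^JR_j\,ms_{j-1}
=\tilde O\Big(\sqrt{\bar\kappa}\,mn\sum_{j=1}^J\gamma^{-(1/2-\delta)j}\Big)
=\tilde O(\sqrt{\bar\kappa}\,mn).
\end{align*}
There are $R_J=\tilde O(\sqrt{\bar\kappa}(n/k)^{1/2+\delta})$ base cases per outer iteration. Since $k\le m$, each takes $\tilde O(k)$ evaluations and $\tilde O(mk^2)$ time. The claim now follows from Theorem \ref{thm:main}.
\end{proof}

\section{Width of the Near-Optimal Dual Vectors}\label{s:width}

This section contains the only use of the eigenvalue condition in Definition \ref{def:tail}. Replacing $(\W,\lambda)$ by $(\W/\sqrt\lambda,1)$ changes none of $\val(\cP)$, $\dual_\cP$, $d(\cP)$ and $\cK$, so we assume that $\lambda=1$. Write $d=d(\cP)$ and $\psi(\z)=h(\x+\W\z)$. By \eqref{eq:gap}, applied to the subproblem $(\x+\W\bu,\W,1)$, the Moreau envelope of $\psi$ is
\begin{align}\label{eq:envelope}
\varphi(\bu)=\min_\z\Big\{\psi(\z)+\frac12\|\z-\bu\|^2\Big\}
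=\max_\g\big\{\dual_\cP(\g)+\langle\W^\top\g,\bu\rangle\big\}.
\end{align}
We use the first expression to bound the Gaussian averages of $\varphi$ from above, and the second to bound them from below.

\subsection{Gaussian Averages of the Moreau Envelope}

\begin{lemma}\label{lem:heat}
For every $\sigma\ge0$, we have $\E\varphi(\sigma\bxi)\le\varphi(\zero)+\sigma^2d/2$.
\end{lemma}

\begin{proof}
Suppose first that $\W$ has rank $n$. Then the preimage of a null set under $\z\mapsto\x+\W\z$ is null. So for almost every $\z$, the map $\nabla\psi$ has a derivative $\bG=\W^\top\nabla^2h(\x+\W\z)\W\succeq0$, and $\bG$ is at most $\W^\top\M\W$ plus a positive semidefinite matrix of rank at most $k$. By Weyl's inequality, the $(k+i)$-th largest eigenvalue of $\bG$ is at most the $i$-th largest eigenvalue of $\W^\top\M\W$. Bounding $a/(1+a)$ by $1$ for the top $k$ eigenvalues $a$ of $\bG$, and by $a$ for the others, we get
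\begin{align}\label{eq:effective}
\tr\big(\bG(\I+\bG)^{-1}\big)\le k+\tr(\W^\top\M\W)=d.
\end{align}

The map $\z\mapsto\z+\nabla\psi(\z)$ is a Lipschitz bijection. Its inverse is the proximal map $P$ of $\psi$, which is also Lipschitz, and $\nabla\varphi(\bu)=\bu-P(\bu)$. At the image of any point $\z$ as above, $P$ has derivative $(\I+\bG)^{-1}$, so that $\nabla^2\varphi=\bG(\I+\bG)^{-1}$. The remaining points form the image of a null set under a Lipschitz map, and so are null. Thus \eqref{eq:effective} shows that $\tr\nabla^2\varphi\le d$ almost everywhere. As $\nabla\varphi$ is Lipschitz, Gaussian integration by parts gives, for $\sigma>0$,
\begin{align*}
\frac{\mathrm d}{\mathrm d\sigma}\E\varphi(\sigma\bxi)
=\E\langle\nabla\varphi(\sigma\bxi),\bxi\rangle
=\sigma\,\E\tr\nabla^2\varphi(\sigma\bxi)\le\sigma d .
\end{align*}
Integrating in $\sigma$ proves the claim in this case.

For general $\W$, apply the first case to $[\W,\ \eta\I]$ with $\eta>0$, and let $\varphi_\eta(\bu,\bu')$ be the corresponding envelope. Jensen's inequality in the second argument gives
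\begin{align*}
\E\varphi_\eta(\sigma\bxi,\zero)\le\E\varphi_\eta(\sigma\bxi,\sigma\bxi')
\le\varphi_\eta(\zero,\zero)+\frac{\sigma^2}2\big(d+\eta^2\tr\M\big).
\end{align*}
By \eqref{eq:envelope}, $\varphi_\eta(\bu,\zero)=\max_\g\{\dual_\cP(\g)+\langle\W^\top\g,\bu\rangle-\frac{\eta^2}2\|\g\|^2\}$, which increases to $\varphi(\bu)$ as $\eta$ decreases to $0$. All of these functions grow at most quadratically, so monotone convergence finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

\begin{proof}[Proof of Lemma \ref{lem:width}]
The bound on the radius is \eqref{eq:gap}. If $\gap_\cP(\g)\le\Delta$, then $\dual_\cP(\g)\ge\varphi(\zero)-\Delta$. So for every $\bxi$ and $\sigma>0$, \eqref{eq:envelope} gives
\begin{align*}
\sigma\langle\W^\top(\g-\g_\cP),\bxi\rangle
\le\Delta+\varphi(\sigma\bxi)-\varphi(\zero)-\sigma\langle\W^\top\g_\cP,\bxi\rangle .
\end{align*}
The right-hand side does not depend on $\g$. Taking the supremum over $\g$, and then the expectation, we obtain $\sigma\,w(\cK)\le\Delta+\sigma^2d/2$ from Lemma \ref{lem:heat}. The choice $\sigma=\sqrt{2\Delta/d}$ gives $w(\cK)\le\sqrt{2\Delta d}$.
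\end{proof}

\section{Replacing a Subproblem with Its Sketch}\label{s:sketch}

If $s'=s$, then $\bS=\I$ and both lemmas are immediate. We therefore assume that $s'<s$.

\subsection{Proof of Lemma \ref{lem:sketch}}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
We first compare the two dual objectives. Write $\ba=\W^\top\g$, $\ba_0=\W^\top\g_0$ and $\bN=\bS\bS^\top-\I$. By \eqref{eq:sketched},
\begin{align*}
\dual_{\cP'}(\g)-\dual_\cP(\g)=\frac1\lambda\ba^\top\bN\ba_0-\frac1{2\lambda}\ba^\top\bN\ba
=\frac1{2\lambda}\ba_0^\top\bN\ba_0-\mathrm{err}(\g),
\end{align*}
where
\begin{align*}
\mathrm{err}(\g)=\frac1{2\lambda}\Big(\|\bS^\top\W^\top(\g-\g_0)\|^2-\|\W^\top(\g-\g_0)\|^2\Big).
\end{align*}
Hence $F=\gap_\cP+\,\mathrm{err}$ differs from $\gap_{\cP'}$ by a constant. In particular, $F$ is convex and
\begin{align}\label{eq:F}
\gap_{\cP'}=F-\min F .
\end{align}

Next we bound the error on the sublevel set $\mathcal G=\{\g:\gap_\cP(\g)\le\Delta\}$. Since $\g_0\in\mathcal G$, the set $\cT=\{\lambda^{-1/2}\W^\top(\g-\g_0):\g\in\mathcal G\}$ is obtained from $\cK$ by subtracting one of its points. Put $\rho=\sqrt{8\Delta}$. By Lemma \ref{lem:width}, we have $\zero\in\cT$, $\rad(\cT)\le\rho$ and $w(\cT)\le\rho\sqrt{d(\cP)}$. Add to $\cT$ one vector of norm $\rho$. The new set has radius exactly $\rho$ and width at most $w(\cT)+\rho\le2\rho\sqrt{d(\cP)}$, and it does not depend on $\bS$. Lemma \ref{lem:ors} with $\eta=1/64$ shows that, with probability at least $1-2e^{-\ell}$,
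\begin{align}\label{eq:err}
|\mathrm{err}(\g)|\le\frac12\cdot\frac{\rho^2}{64}=\frac\Delta{16}\qquad\text{for all }\g\in\mathcal G .
\end{align}
Assume that this event holds. Then $F(\g_\cP)\le\Delta/16$, and $F\ge-\Delta/16$ on $\mathcal G$.

We claim that $F\ge15\Delta/16$ outside $\mathcal G$. Let $\g\notin\mathcal G$. If its gap is infinite, then so is $F(\g)$. Otherwise $\gap_\cP$ is finite, convex and lower semicontinuous on the segment from $\g_\cP$ to $\g$, and therefore continuous there. So the segment contains a point $\bar\g$ with $\gap_\cP(\bar\g)=\Delta$. By \eqref{eq:err}, $F(\bar\g)\ge15\Delta/16>F(\g_\cP)$. Convexity of $F$ now gives $F(\g)\ge F(\bar\g)$, which proves the claim.

It follows that $|\min F|\le\Delta/16$. Since $\mathrm{err}(\g_0)=0$, \eqref{eq:F} gives $\gap_{\cP'}(\g_0)\le\Delta+\Delta/16$, which proves (i). If $\gap_{\cP'}(\g)\le\Delta/4$, then $F(\g)\le5\Delta/16$. By the claim, $\g\in\mathcal G$, and \eqref{eq:err} gives $\gap_\cP(\g)\le3\Delta/8$. This proves (ii).
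\end{proof}

\subsection{Proof of Lemma \ref{lem:trace}}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
By scaling, we may assume that $\tr\bN=1$. Let $\mathbf h_1,\ldots,\mathbf h_s$ be the columns of $\bH$, and put $a_i=\|\bN^{1/2}\D\mathbf h_i\|^2$. Since $\bH\bH^\top=s\I$, the average of $a_1,\ldots,a_s$ equals $1$ for every $\D$. As a function of the signs, $\sqrt{a_i}$ is convex and $1$-Lipschitz, and $\E\sqrt{a_i}\le\sqrt{\E a_i}=1$. By Lemma \ref{lem:signs} with $t=4\sqrt\ell$, all of the $a_i$ are at most $25\ell$, except with probability $se^{-2\ell}\le e^{-\ell}$.

Fix such a $\D$. Then $\tr(\bS^\top\bN\bS)$ is the average of $s'$ independent uniform samples from $a_1,\ldots,a_s$. By Hoeffding's inequality, it exceeds $1+1/\ell$ with probability at most $\exp(-2s'/(625\ell^4))\le e^{-\ell}$.
\end{proof}

\section{Approximate Proximal Steps}\label{s:prox}

A recursive call has to return a vector with a small gap, since that is what Lemma \ref{lem:sketch} passes up to the parent. A good primal point does not give this directly, because the gradient there may be far from optimal in the outlying directions. We obtain the dual guarantee from an identity that relates the gaps at two levels of regularization.

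\subsection{Proof of Lemma \ref{lem:accel}}

\begin{proof}[Proof of Lemma \ref{lem:accel}]
Note that $\lambda\le\nu\le2\lambda\le\lambda'$ and $Q\ge2$. Define
\begin{align*}
E(\bv)=\val(\cP_\bv)+\frac\nu2\|\bv\|^2-\val(\cP).
\end{align*}
This function is $\nu$-strongly convex. Its gradient $\nabla E(\bv)=\W^\top\g_{\cP_\bv}+\nu\bv$ is Lipschitz with constant $\lambda'+\nu\le Q\nu$. By the choice of $\nu$,
\begin{align*}
\dual_{\cP_\bv}(\g)=\dual_\cP(\g)+\langle\W^\top\g,\bv\rangle+\frac1{2\nu}\|\W^\top\g\|^2 .
\end{align*}
Completing the square, we obtain for all $\bv$ and $\g$ that
\begin{align}\label{eq:identity}
E(\bv)+\gap_\cP(\g)=\gap_{\cP_\bv}(\g)+\frac1{2\nu}\|\W^\top\g+\nu\bv\|^2 .
\end{align}
Taking $\g=\g_\cP$ shows that $E\ge0$. Let $\bu^*$ minimize $E$. For $\bv=\bu^*$ and $\g=\g_{\cP_{\bu^*}}$, the right-hand side of \eqref{eq:identity} vanishes. Hence $E(\bu^*)=0$, $\g_{\cP_{\bu^*}}=\g_\cP$ and $\bu^*=-\W^\top\g_\cP/\nu$.

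Put $r=\sqrt{\Delta/\nu}$. By \eqref{eq:gap}, $\|\bu_0-\bu^*\|^2\le2\lambda\Delta/\nu^2\le2r^2$, and so $E(\bu_0)\le Q\Delta$. The iteration is \eqref{eq:agd} for the function $E$, with errors $\e_i=\W^\top(\g_i-\g_{\cP_{\bv_{i-1}}})$. By \eqref{eq:gap} and \eqref{eq:accuracy}, for $1\le i\le t$,
\begin{align}\label{eq:errors}
\|\e_i\|\le\sqrt{\frac{2\lambda'\Delta}{(10Q)^4}}=\frac{\nu r}{100\,Q^{3/2}} .
\end{align}
In Lemma \ref{lem:agd} we have $\theta\le1-1/(2\sqrt Q)$, so the powers of $\theta$ sum to at most $2\sqrt Q$. Together with $\|\bu_i-\bu^*\|\le\sqrt{2E(\bu_i)/\nu}$, the lemma gives
\begin{align*}
\|\bu_i-\bu^*\|\le\Big(2\sqrt Q\,e^{-i/(2\sqrt Q)}+\frac{0.04}Q\Big)r\qquad\text{for }0\le i\le t.
\end{align*}
Since $\bv_0=\bu_0$ and $\|\bv_i-\bu^*\|\le2\|\bu_i-\bu^*\|+\|\bu_{i-1}-\bu^*\|$ for $i\ge1$, we get
\begin{align}\label{eq:iterates}
\|\bv_i-\bu^*\|\le\Big(10\sqrt Q\,e^{-i/(2\sqrt Q)}+\frac{0.12}Q\Big)r\qquad\text{for }0\le i\le t.
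\end{align}

In particular, $\|\bv_t-\bu^*\|\le11\sqrt Q\,r$. By \eqref{eq:identity} and the smoothness of $E$,
\begin{align*}
\gap_{\cP_{\bv_t}}(\g_0)\le\Delta+E(\bv_t)\le\Delta+\frac{Q\nu}2\cdot121\,Qr^2\le(10Q)^2\Delta,
\end{align*}
which is (i). For (ii), let $\bv=\bv_{t-1}$. Since $t-1\ge4\sqrt Q\ln(10Q)$, \eqref{eq:iterates} gives $\|\bv-\bu^*\|\le0.22\,r/Q$, and therefore $\|\nabla E(\bv)\|\le0.22\,\nu r$. By \eqref{eq:errors}, $\|\W^\top\g_t+\nu\bv\|\le0.23\,\nu r$. Using \eqref{eq:identity} once more, together with $E\ge0$, we conclude that
\begin{align*}
\gap_\cP(\g_t)\le\frac\Delta{(10Q)^4}+\frac{(0.23\,\nu r)^2}{2\nu}\le\frac\Delta8 .
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:base}}

At the last level we can afford to convert a primal point into a dual one, because the accuracy enters the cost of a cutting plane method only logarithmically.

\begin{proof}[Proof of Lemma \ref{lem:base}]
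The function $\psi(\z)=\Phi(\bc+\B\z)+\frac\lambda2\|\z\|^2$ is $\lambda$-strongly convex with a $K\lambda$-Lipschitz gradient. Its value and gradient cost one evaluation and $O(ms)$ time. Let $\z_0=-\B^\top\p/\lambda$ and $\rho=\|\nabla\psi(\z_0)\|/\lambda$. By strong convexity, smoothness and \eqref{eq:gap},
\begin{align*}
\|\z_0-\z_\cP\|\le\rho\le K\|\z_0-\z_\cP\|\le K\sqrt{2\Delta/\lambda}.
\end{align*}
If $\rho=0$, take $\z=\z_0$. Otherwise, the cube $\Omega=\z_0+[-\rho,\rho]^s$ contains $\z_\cP$, and $\max_\Omega\psi-\min\psi\le\frac{K\lambda}2\cdot4s\rho^2\le4sK^3\Delta$. Lemma \ref{lem:cp} with $\alpha=1/(32sK^4)$ then finds $\z$ with $\psi(\z)-\min\psi\le\Delta/(8K)$.

Return $\q=\nabla\Phi(\bc+\B\z)$. Then $\g=\A^\top\q$ equals $\nabla h(\x+\W\z)$, so equality holds in the Fenchel--Young inequality, and
\begin{align*}
\dual_\cP(\g)=h(\x+\W\z)-\langle\W^\top\g,\z\rangle-\frac1{2\lambda}\|\W^\top\g\|^2
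=\psi(\z)-\frac1{2\lambda}\|\nabla\psi(\z)\|^2 .
\end{align*}
Hence $\gap_\cP(\g)\le\|\nabla\psi(\z)\|^2/(2\lambda)\le K(\psi(\z)-\min\psi)\le\Delta/8$.
\end{proof}

Since $\psi(\z_0)-\min\psi\le K\Delta$, any solver that reduces the error of $\z_0$ by a factor $8K^2$ can replace Lemma \ref{lem:cp} in this proof. This justifies the substitution in Remark \ref{rem:ls}.

\section{Smooth Losses}\label{s:smooth}

A smooth loss has a tail bound for every $k$, by example (b). We can therefore let the number of outliers shrink along with the sketch, until only $\tilde O(1)$ variables remain.

\begin{theorem}[Smooth losses]\label{thm:nuclear}
Suppose that $\nabla\Phi$ is $\beta$-Lipschitz, and that we are given $\rho\ge n+\sqrt{\beta/\mu}\,\|\A\|_*$. Then there is a schedule for which Algorithm \ref{alg:main} returns an $\epsilon$-solution with probability at least $0.99$. Up to a factor $n^{o(1)}\polylog(\rho/\epsilon)$, it uses $\rho$ evaluations and $m\rho$ additional time.
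\end{theorem}

As in Remark \ref{rem:simple}, a suitable $\rho$ can be found by doubling, so the nuclear norm need not be known. This gives Theorem \ref{t:nuclear-simple}.

\begin{proof}
We can take $\Lambda=\beta\|\A\|_F^2$, so that $\kappa\le1+\rho^2$. Let $\gamma=2^{\lceil\sqrt{\log_2n}\rceil}$ and $J=\lceil\log_\gamma n\rceil=O(\sqrt{\log n})$. For $j=1,\ldots,J$, set
\begin{align*}
k_j=\Big\lceil\frac n{\gamma^j}\Big\rceil,\qquad
\tau_j=\frac{\mu\rho^2\gamma^j}n,\qquad
\lambda_j=\mu\Big(\frac{\rho\gamma^j}n\Big)^2 .
\end{align*}
For $i>k$ we have $\sigma_i(\A)\le\|\A\|_*/k$, and hence $\beta\|\A-\A_k\|_F^2\le\beta\|\A\|_*^2/k\le\mu\rho^2/k$. By example (b), each $(k_j,\tau_j)$ is a tail bound. Also $\lambda_j\ge\gamma^2\lambda_{j-1}$, so this is a schedule.

The ratio $\lambda_1/\lambda_0$ is at most $(\rho\gamma)^2$, and all later ratios equal $\gamma^2$. The product in \eqref{eq:calls} is therefore at most $O(\log^2\rho)\cdot O(\log n)^{J}=n^{o(1)}\log^2\rho$. Thus
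\begin{align*}
R_j\le n^{o(1)}\log^2\rho\cdot\rho\gamma^j/n ,
\end{align*}
and $\ell=O(\log(\rho/\epsilon))$. Since $\tau_j/\lambda_j=n/\gamma^j$, \eqref{eq:sizes} gives $s_{j-1}=O(\ell^6n/\gamma^{j-1})$ for $j\le J$, and $s_J=O(\ell^6)$. Up to the stated factor, each of the $J$ terms $R_jms_{j-1}$ in Theorem \ref{thm:main} is at most $m\rho\gamma$. Likewise $R_J$ is at most $\rho\gamma$, because $\gamma^J\le n\gamma$. As $\gamma=n^{o(1)}$, the theorem follows.
\end{proof}

\section{Nonsmooth Losses}\label{s:nonsmooth}

Finally, we drop both the differentiability of $\Phi$ and the regularizer, using the smoothing technique of Nesterov \cite{nes05}. In this section, $\tilde O$ hides factors polylogarithmic in $m$, $n$ and $GR\|\A\|_F/\epsilon$.

\begin{theorem}[Nonsmooth losses]\label{thm:lipschitz}
Let $\Phi$ be convex and $G$-Lipschitz in the Euclidean norm, and suppose that its value and proximal map can be computed in $\tilde O(m)$ time. Suppose that $\Phi(\A\x)$ has a minimizer of norm at most $R$. With probability at least $0.99$, we can compute $\tilde\x$ with $\Phi(\A\tilde\x)\le\min_\x\Phi(\A\x)+\epsilon$ in either of the running times
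\begin{align*}
\tilde O\Big(n^{o(1)}m\Big(n+\frac{GR\,a}\epsilon\Big)\Big)
\qquad\text{and}\qquad
\tilde O\Big(m\big(n+k^{3+\delta}\big)\Big(1+\frac{GR\,b}{\epsilon\sqrt n}\Big)\Big).
\end{align*}
Here $\delta>0$ is any constant, $1\le k\le\min\{m,n\}$, and $a$ and $b$ are given numbers with $\|\A\|_*\le a\le\sqrt n\|\A\|_F$ and $\|\A-\A_k\|_F\le b\le\|\A\|_F$.
\end{theorem}

\begin{proof}
If $GR\|\A\|_F\le\epsilon$, return $\zero$. Otherwise let $\beta=2G^2/\epsilon$ and $\mu=\epsilon/(2R^2)$, and define
\begin{align*}
\Phi_\beta(\y)=\min_{\y'}\Big\{\Phi(\y')+\frac\beta2\|\y-\y'\|^2\Big\},\qquad
f(\x)=\Phi_\beta(\A\x)+\frac\mu2\|\x\|^2 .
\end{align*}
The function $\Phi_\beta$ is convex and $G$-Lipschitz, has a $\beta$-Lipschitz gradient, and satisfies $\Phi-\epsilon/4\le\Phi_\beta\le\Phi$. It can be evaluated with one call to the proximal map and one value of $\Phi$.

We have $f(\zero)-\min f\le\|\nabla f(\zero)\|^2/(2\mu)\le G^2R^2\|\A\|_F^2/\epsilon$. So an $\epsilon'$-solution $\tilde\x$ with $\epsilon'=\epsilon^2/(2G^2R^2\|\A\|_F^2)$ satisfies $f(\tilde\x)\le\min f+\epsilon/2$. Since $\mu R^2/2=\epsilon/4$, it follows that
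\begin{align*}
\Phi(\A\tilde\x)\le f(\tilde\x)+\frac\epsilon4\le\min f+\frac{3\epsilon}4\le\min_\x\Phi(\A\x)+\epsilon .
\end{align*}
Now $\sqrt{\beta/\mu}=2GR/\epsilon$. The first running time follows from Theorem \ref{thm:nuclear}. The second follows from Theorem \ref{thm:outliers} and Remark \ref{rem:simple}, with $\Lambda=\beta\|\A\|_F^2$ and the tail bound $(k,\beta b^2)$.
\end{proof}

\begin{thebibliography}{VXXZ24}
\small

\bibitem[AL86]{al86}
O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48:499--523, 1986.

\bibitem[All17]{all17}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.

\bibitem[ALMT14]{almt14}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Information and Inference}, 3(3):224--294, 2014.

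\bibitem[AQRY16]{aqry16}
Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In \emph{ICML}, 2016.

\bibitem[DEM26]{dem26}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[DLNR25]{dlnr25}
M.~Derezi\'nski, D.~LeJeune, D.~Needell, and E.~Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[DMY25]{dmy25}
M.~Derezi\'nski, C.~Musco, and J.~Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In \emph{SODA}, 2025.

\bibitem[DS25]{ds25}
M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

\bibitem[DSJ24]{dsj24}
N.~Doikov, S.~U. Stich, and M.~Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

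\bibitem[DY24]{dy24}
M.~Derezi\'nski and J.~Yang. Solving dense linear systems faster than via preconditioning. In \emph{STOC}, 2024.

\bibitem[FGKS15]{fgks15}
R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.

\bibitem[GOS16]{gos16}
A.~Gonen, F.~Orabona, and S.~Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. In \emph{ICML}, 2016.

\bibitem[Gul92]{gul92}
O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2(4):649--664, 1992.

\bibitem[LMH15]{lmh15}
H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NeurIPS}, 2015.

\bibitem[LPP19]{lpp19}
J.~Lacotte, M.~Pilanci, and M.~Pavone. High-dimensional optimization in adaptive random subspaces. In \emph{NeurIPS}, 2019.

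\bibitem[LS13]{ls13}
Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{FOCS}, 2013.

\bibitem[LSW15]{lsw15}
Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

\bibitem[LSZ19]{lsz19}
Y.~T. Lee, Z.~Song, and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. In \emph{COLT}, 2019.

\bibitem[Nes05]{nes05}
Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem[NS17]{ns17}
Y.~Nesterov and S.~U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM Journal on Optimization}, 27(1):110--123, 2017.

\bibitem[Ope26]{ope26}
OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, \texttt{github.com/openai/math}, 2026.

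\bibitem[ORS18]{ors18}
S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. \emph{Information and Inference}, 7(4):707--726, 2018. arXiv:1506.03521.

\bibitem[PW15]{pw15}
M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Transactions on Information Theory}, 61(9):5096--5115, 2015.

\bibitem[PW16]{pw16}
M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[RT08]{rt08}
V.~Rokhlin and M.~Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{PNAS}, 105(36):13212--13217, 2008.

\bibitem[SLB11]{slb11}
M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{NeurIPS}, 2011. arXiv:1109.2415.

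\bibitem[Ste81]{ste81}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tro11]{tro11}
J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis}, 3:115--126, 2011.

\bibitem[VXXZ24]{vxxz24}
V.~Vassilevska~Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: From alpha to omega. In \emph{SODA}, 2024.

\bibitem[WLM+17]{wlm17}
J.~Wang, J.~D. Lee, M.~Mahdavi, M.~Kolar, and N.~Srebro. Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. \emph{Electronic Journal of Statistics}, 11(2), 2017.

\bibitem[Woo14]{woo14}
D.~P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Foundations and Trends in Theoretical Computer Science}, 10(1--2):1--157, 2014.

\bibitem[ZMJ+13]{zmj13}
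L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu. Recovering the optimal solution by dual random projection. In \emph{COLT}, 2013.

\bibitem[ZS25]{zs25}
Z.~Zhang and S.~Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

\end{thebibliography}

\end{document}
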